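\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\score}{\operatorname{sc}}
\newcommand{\dA}{\delta_{\mathrm{A}}}
\newcommand{\dB}{\delta_{\mathrm{B}}}
\newcommand{\dAB}{\delta_{\mathrm{AB}}}

\title{A Constant Price per Parameter:\\
{\em The AIC-BIC Dilemma for Finite-State Models,\\ without Mixing Assumptions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model selection for Markov chains is usually analysed either under mixing assumptions, or with a penalty per parameter that grows with the sample size. Our main result makes it possible to avoid both. The log-likelihood ratio $G$ of a finite Markov chain with $d$ free transition probabilities satisfies $\E e^{tG}\le (2^t/(1-t))^d$ for $0\le t<1$, for every transition matrix, initial state and sample size. The exponent $d$ is optimal.

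We then consider lists of finite-state models in which any two models lie in a third of at most their combined dimension, and the number of models grows at most exponentially with the dimension. On such lists an AIC-type criterion satisfies an oracle inequality for the in-sample Hellinger risk, with no logarithmic factor, for an arbitrary source. A variant is also strongly consistent when the true model is identifiable, at an additive cost of order $(\log\log n)/n$. For context trees that are closed under substrings, both criteria are computable in polynomial time. Finally, on the same lists, a single Bayes mixture attains the cumulative risk of an idealized switching oracle, up to a constant factor in the estimation term. We have no efficient algorithm for this mixture.
\end{abstract}

\section{Introduction: The Optional Stopping Obstacle}

We study model selection and prediction for dependent data. Two familiar criteria pull in opposite directions. AIC \cite{akaike} charges a constant for each parameter, which for independent data typically gives optimal rates of convergence. BIC \cite{schwarz} charges $\frac12\log n$, which gives consistency but costs a logarithmic factor in the rate.

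Van Erven, Gr\"unwald and De Rooij \cite{egr} traced this loss to the \emph{catch-up phenomenon}: a large model starts to predict well long before it has repaid its initial losses. Their switch distribution avoids the delay. Their motivating example is the choice between two Markov chains for the text of a novel, but their minimax results concern independent data. They also leave open whether optimal rates can be proved for selection rather than averaging, and whether exponentially many models can be handled efficiently.

We take up these questions for finite-state models, the setting of that example, and we assume nothing about the mixing or stationarity of the source. Our procedures differ from the switch distribution, and we prove nothing about its posterior. The main difficulty lies elsewhere, and is already present for a single model.

\subsection{The Optional Stopping Obstacle}

Take a finite directed graph, with loops and parallel edges allowed, in which every vertex has an outgoing edge. A parameter $\theta$ assigns to each vertex a distribution on its outgoing edges. The number of free parameters is
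\[
d=\#\text{edges}-\#\text{vertices}.
\]
Run the corresponding Markov chain for $n$ steps from a fixed vertex. Let $N_e$ count the uses of edge $e$, let $N_s$ count the departures from vertex $s$, and write $s(e)$ for the tail of $e$. The amount by which maximum likelihood overfits is
\begin{equation}\label{eq:G}
G_n(\theta)=\sum_e N_e\log\frac{N_e}{N_{s(e)}\,\theta_e}.
\end{equation}
Logarithms are natural, and terms with $N_e=0$ vanish.

For a fixed irreducible chain with positive probabilities on its edges, $2G_n$ is asymptotically $\chi^2_d$ \cite{ag}. This is the reason for a constant penalty. But the approximation is not uniform. It fails when some states are seldom visited or the chain moves slowly between them, and both can happen when the model grows with $n$.

Without mixing, the usual remedy is to treat each $N_s$ as an arbitrary stopping time. The law of the iterated logarithm then forces a charge of order $\log\log n$ per parameter. This obstacle is real when general rules decide which parameter is in use (Section~\ref{sec:sharp}). Our main result says that a Markov chain cannot exploit it.

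\begin{theorem}[Likelihood ratio inequality]\label{thm:main}
For every such graph, every initial vertex, every $\theta$, every $n$ and all $0\le t<1$,
\begin{equation}\label{eq:main}
\E_\theta\, e^{tG_n(\theta)}\le\Big(\frac{2^t}{1-t}\Big)^{d}.
\end{equation}
Hence $\E_\theta G_n(\theta)\le(1+\log2)d$, and for all $u>0$,
\begin{equation}\label{eq:tail}
P_\theta\Big(G_n(\theta)>(1+\log 2)d+\sqrt{2du}+u\Big)\le e^{-u}.
\end{equation}
\end{theorem}

The chain may be reducible, periodic or arbitrarily slow. In particular, \eqref{eq:tail} gives a confidence region for the transition matrix from one trajectory, with a threshold that does not depend on $n$.

The proof uses the fact that the transition counts of a walk are insensitive to the order of the exits from a vertex, apart from the last exit. We may therefore replace the independent exits by any random sequence that gives enough probability to the right counts and last exits. Dilworth's theorem supplies such a sequence for all values of $N_s$ at once.

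\subsection{Organization}

Section~\ref{sec:models} defines the models and the selection criteria. Section~\ref{sec:consistency} treats consistency. Section~\ref{sec:risk} gives oracle inequalities for selection and for sequential prediction, and applies them to histograms. Theorem~\ref{thm:main} is proved in Section~\ref{sec:proof}. Section~\ref{sec:computation} deals with computation and Section~\ref{sec:earlier} with earlier work. The proofs of Theorems~\ref{thm:consistency}--\ref{thm:cumulative} are in Appendix~\ref{app}.

\section{Finite-State Models for Model Selection and Prediction}\label{sec:models}

\subsection{Preliminaries}

Observations $X_1,X_2,\ldots$ take values in a space $\X$ with a $\sigma$-finite reference measure $\mu$. A \emph{prediction strategy} $p$ specifies a density $p(\cdot\mid x^{i-1})$ for every past $x^{i-1}=(x_1,\ldots,x_{i-1})$, and thereby joint densities $p(x^n)$. The source $P^*$ is given by an arbitrary strategy $p^*$.

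\begin{definition}[Finite-state model]
A finite-state model has a finite set of states, one of which is initial. Each state carries a finite partition of $\X$ into at least two cells, of finite positive measure, and each cell carries a successor state. We regard the cells $C_e$ as the edges $e$ of a graph on the states. In state $s$, the strategy $p_\theta$ has density $\theta_e/\mu(C_e)$ on each cell $C_e$ of $s$. The cell in which the observation falls determines the next state. The model is the set $\M$ of all $p_\theta$, and its dimension $d$ is the number of edges minus the number of states.
\end{definition}

Thus every state has its own free parameters, and there are at most $2d$ edges. Write $\ell(x^n)=\min_\theta\{-\log p_\theta(x^n)\}$. The minimum is attained by $\hat\theta_e=N_e/N_{s(e)}$, with arbitrary values where $N_s=0$, and
\begin{equation}\label{eq:lr}
-\log p_\theta(x^n)-\ell(x^n)=G_n(\theta).
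\end{equation}

\subsection{Lists of Models}

Let $\M_1,\M_2,\ldots$ be finite-state models on $(\X,\mu)$, with dimensions $d_k$, minimal code lengths $\ell_k$ and maximum likelihood strategies $\hat p_k$.

\begin{definition}[Admissible list]
The list is \emph{admissible with growth rate $\beta\ge0$} if
\begin{enumerate}
\item for all $k,l$ there is an index $k\vee l$ with $\M_k\cup\M_l\subseteq\M_{k\vee l}$ and $d_{k\vee l}\le d_k+d_l$;
\item for every $d$, at most $e^{\beta d}$ models have dimension $d$.
\end{enumerate}
\end{definition}

\begin{example}[Nested models]\label{ex:nested}
A nested list with strictly increasing dimensions is admissible with $\beta=0$. Markov chains of orders $0,1,2,\ldots$ on the alphabet $\{0,\ldots,m-1\}$, $m\ge2$, are an instance. Here and in the next example we set $x_i=0$ for $i\le0$.
\end{example}

\begin{example}[Closed context trees]\label{ex:trees}
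Call a finite, possibly empty, set $S$ of words over this alphabet \emph{closed} if it contains all substrings of its members. Let the state be the shortest suffix of the past that is not in $S$. If the state is $w$ and the next symbol is $a$, then $wa\notin S$, so the next state is a suffix of $wa$. This defines a finite-state model $\M_S$, a probabilistic suffix automaton in the terminology of \cite{rst}. Its dimension is
\[
d_S=(m-1)\big((m-1)|S|+1\big).
\]
A union of closed sets is closed. Each $S$ is the set of internal nodes of an $m$-ary tree, so there are at most $2^{m|S|}\le4^{d_S}$ sets of a given size. The list is therefore admissible with $\beta=\log4$. A context tree that is not closed is covered only through its closure, which may be larger.
\end{example}

\subsection{The Selection Criteria}

Fix $A>0$, and put
\[
\score_k=\ell_k(x^n)+Ad_k,\qquad L_n=\log\log(16n).
\]
Let $\dA$ minimize $\score_k$, and let $\dB$ minimize $\score_k+d_k\log n$. These criteria are of AIC type and BIC type respectively. The combined criterion follows $\dB$ unless it has fallen behind:
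\[
\dAB=\begin{cases}\dB&\text{if }\score_{\dB}\le\score_{\dA}+AL_n,\\ \dA&\text{otherwise.}\end{cases}
\]
Ties are broken in any measurable way. Appendix~\ref{app:selection} shows that the minima exist almost surely whenever our bounds are finite. If a minimum does not exist, we select $k=1$.

\section{Consistency}\label{sec:consistency}

Call $\M_k$ \emph{eventually correct} on $x_1,x_2,\ldots$ if some $p\in\M_k$ has $p(\cdot\mid x^i)=p^*(\cdot\mid x^i)$ for all large $i$. Call $k^*$ \emph{identifiable} if $p^*\in\M_{k^*}$ and, almost surely, no other model of dimension at most $d_{k^*}$ is eventually correct.

\begin{theorem}[Consistency]\label{thm:consistency}
For each $\beta$ there is a constant $A^*_\beta$ with the following property. If the list is admissible with growth rate $\beta$, if $A\ge A^*_\beta$, and if $k^*$ is identifiable, then almost surely $\dAB(X^n)=k^*$ for all large $n$.
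\end{theorem}

No upper bound is imposed on the models that are searched. In Example~\ref{ex:trees}, suppose that $p^*$ lies in one of the models and has positive transition probabilities. Then every word occurs infinitely often, so a model is eventually correct only if it contains $p^*$. Since $\M_S\cap\M_{S'}=\M_{S\cap S'}$, there is a smallest such model, and it is identifiable. The same holds for Markov orders.

\section{Risk Convergence Rates}\label{sec:risk}

\subsection{Preliminaries}

We measure the approximation error of a model by the Kullback-Leibler divergence per observation,
\[
B_n(k)=\frac1n\inf_{p\in\M_k}\E_{P^*}\log\frac{p^*(X^n)}{p(X^n)}.
\]
For selection we use the \emph{in-sample Hellinger loss}
\[
H_n(p,q)=\sum_{i=1}^n\int\Big(\sqrt{p(y\mid X^{i-1})}-\sqrt{q(y\mid X^{i-1})}\Big)^2d\mu(y).
\]
It compares two strategies on the pasts that have actually occurred. Its square root satisfies the triangle inequality. Squared Hellinger distance is at most Kullback-Leibler divergence, so within one finite-state model
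\begin{equation}\label{eq:hell}
H_n(p_{\hat\theta},p_\theta)\le G_n(\theta).
\end{equation}

\subsection{Model Selection at Every Sample Size}

Put $A_\beta=1+\log2+\sqrt{2\beta}+\beta$.

\begin{theorem}[Oracle inequality for selection]\label{thm:selection}
Let the list be admissible with growth rate $\beta$, and let $A>A_\beta$. There is a constant $C$, depending only on $A$ and $\beta$, such that for every source $P^*$ and every $n$,
\[
\frac1n\E_{P^*}\big[H_n(p^*,\hat p_{\dA})+d_{\dA}\big]\le C\inf_k\Big\{B_n(k)+\frac{d_k}{n}\Big\}.
\]
The same inequality holds for $\dAB$ with $CL_n/n$ added on the right.
\end{theorem}

For nested lists $A=1.7$ suffices, whereas AIC itself has $A=1$. For closed context trees $A=5$ suffices. With a sufficiently large $A$, Theorems~\ref{thm:consistency} and~\ref{thm:selection} apply to the same criterion $\dAB$. It pays $\log\log n$ once, however many parameters the best model has.

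\subsection{Cumulative Risk}

Imagine an oracle that can learn the parameters of each model at rate $d_k/i$, and that moves to the best model at every time $i$ free of charge. Such an oracle never has to catch up. The next theorem says that its cumulative risk is attainable, up to a constant factor in the estimation term.

\begin{theorem}[Oracle inequality for prediction]\label{thm:cumulative}
Let the list be admissible with growth rate $\beta$. There is a discrete prior on $\bigcup_k\M_k$, not depending on $n$, whose Bayes mixture $q$ satisfies
\begin{equation}\label{eq:individual}
-\log q(x^n)\le\sum_{i=1}^n\inf_k\Big\{\frac{\ell_k(x^n)}n+\frac{Cd_k}i\Big\}
\end{equation}
for all $n$ and all $x^n$, with $C$ depending only on $\beta$. Consequently, for every source $P^*$,
\begin{equation}\label{eq:cumulative}
\E_{P^*}\log\frac{p^*(X^n)}{q(X^n)}\le\sum_{i=1}^n\inf_k\Big\{B_n(k)+\frac{Cd_k}i\Big\}.
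\end{equation}
\end{theorem}

Using one $k$ for all $i$ gives the familiar bound $nB_n(k)+Cd_k(1+\log n)$. The gain comes from taking the infimum inside the sum.

\subsection{Histogram Estimation of a Transition Density}

Let $X_1,X_2,\ldots$ be a Markov chain on $[0,1]$, started from a known point $x_0$, with transition density $f$. Suppose that for some $0<\alpha\le1$,
\begin{equation}\label{eq:holder}
\big|\sqrt{f(y\mid x)}-\sqrt{f(y'\mid x')}\big|\le\Lambda\max(|x-x'|,|y-y'|)^\alpha .
\end{equation}
The density may vanish, so the chain need not be irreducible. For $k\ge1$, let the states and the cells of $\M_k$ be the $2^k$ bins of equal width. These models are nested, and $d_k\le4^k$.

\begin{corollary}
Assume \eqref{eq:holder} and $A>1+\log2$. For $\delta=\dA$ and for $\delta=\dAB$,
\[
\frac1n\E H_n(p^*,\hat p_\delta)\le Cn^{-\alpha/(\alpha+1)},
\qquad\text{and}\qquad
\E\log\frac{p^*(X^n)}{q(X^n)}\le Cn^{1/(\alpha+1)},
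\]
where $C$ depends only on $A$, $\alpha$ and $\Lambda$.
\end{corollary}

\begin{proof}
Let $0\le u\le z$ be functions on a measure space, with $U=\int u^2>0$ and $Z=\int z^2<\infty$. Write $D$ for Kullback-Leibler divergence. The inequalities $U\log(Z/U)\le Z-U$ and $\log(1+y)\ge y-y^2/2$, for $y\ge0$, give
\begin{equation}\label{eq:envelope}
U\,D\Big(\frac{u^2}U\,\Big\|\,\frac{z^2}Z\Big)\le\int\Big(u^2\log\frac{u^2}{z^2}+z^2-u^2\Big)\le2\int(z-u)^2 .
\end{equation}
Take $u=\sqrt{f(\cdot\mid x)}$, and let $z(y)$ be the supremum of $\sqrt f$ over the product of the bins containing $x$ and $y$. This shows that $B_n(k)\le2\Lambda^24^{-k\alpha}$. Now choose $4^k$ of order $n^{1/(\alpha+1)}$ in Theorem~\ref{thm:selection}, and of order $i^{1/(\alpha+1)}$ in the $i$th term of \eqref{eq:cumulative}.
\end{proof}

\section{The Likelihood Ratio Inequality}\label{sec:proof}

\subsection{Reduction to Binary Choices}

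Delete the edges with $\theta_e=0$. This leaves $G_n$ unchanged almost surely and does not increase $d$.

Next, replace each vertex with outgoing edges $e_1,\ldots,e_m$, where $m\ge3$, by $m-1$ vertices, the first of which is the original one. The $a$th of these takes $e_a$ with probability $\theta_{e_a}/(\theta_{e_a}+\cdots+\theta_{e_m})$, and otherwise passes on to the next. The last one chooses between $e_{m-1}$ and $e_m$. The expanded graph has exactly $d$ \emph{binary} vertices, with two outgoing edges. Every other vertex has one.

Label the edges of a binary vertex $s$ by $1$ and $0$, and let $p_s\in(0,1)$ be the probability of edge $1$. Let $(i_s,j_s)$ be their counts after $n$ steps of the original chain. The likelihood factorizes over the binary vertices, whose parameters vary independently. Hence
\begin{equation}\label{eq:split}
G_n(\theta)=\sum_s g_{p_s}(i_s,j_s),\qquad
g_p(i,j)=i\log\frac{i}{(i+j)p}+j\log\frac{j}{(i+j)(1-p)} .
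\end{equation}

From now on we work in the expanded graph. If a finite walk from the initial vertex $s_0$ ends at $v$, its count vector $N=(N_e)$ satisfies
\begin{equation}\label{eq:balance}
\mathbf 1\{s=s_0\}+\sum_{e\text{ into }s}N_e=N_s+\mathbf 1\{s=v\}\qquad\text{for all }s.
\end{equation}
In particular $N$ determines $v$. Say that an infinite walk \emph{passes through} $N$ if one of its initial segments has count vector $N$.

Let $\mathcal N$ be the set of count vectors of the walks that correspond to $n$ original steps. A count vector determines both the current vertex and the number of departures from original vertices. Therefore every infinite walk from $s_0$ passes through exactly one element of $\mathcal N$. Also $N_s\le n$ for all $N\in\mathcal N$ and all $s$.

\subsection{Stacks and Last Exits}

Give each vertex $s$ a \emph{stack}, that is, an infinite sequence $\omega_s(1),\omega_s(2),\ldots$ of outgoing edges. The stacks define a walk from $s_0$, whose $r$th departure from $s$ uses $\omega_s(r)$. If all entries are independent with the given transition probabilities, this walk is our Markov chain. The next lemma is the classical last-exit argument of \cite{best}; we include its proof.

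\begin{lemma}[Last exits]\label{lem:exit}
Let $N\in\mathcal N$ have end vertex $v$. The walk defined by the stacks passes through $N$ if and only if
\begin{enumerate}
\item[(i)] for each $s$, every edge $e$ out of $s$ occurs $N_e$ times among $\omega_s(1),\ldots,\omega_s(N_s)$; and
\item[(ii)] the edges $\omega_s(N_s)$, for $s\ne v$ with $N_s\ge1$, contain no directed cycle.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose the walk passes through $N$, and consider the corresponding initial segment. Then (i) is clear. The last exit from any $s\ne v$ leads either to $v$ or to a vertex whose last exit comes later. This gives (ii).

Conversely, assume (i) and (ii). Cut each stack off after $N_s$ entries, and run the walk until it finds an empty stack, at $s$ say. Counting the start, it has then arrived at $s$ exactly $N_s+1$ times. By \eqref{eq:balance}, $s=v$, and every entry pointing to $v$ has been used.

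Suppose some vertex still has unused entries. Its last entry is then unused, and so points to some $s'\neq v$. By \eqref{eq:balance} the walk has arrived at $s'$ fewer than $N_{s'}$ times, so $s'$ has unused entries too. Repeating the argument produces a cycle of last entries, contrary to (ii).
\end{proof}

\subsection{Antichains}

Consider one binary vertex, with parameter $p$. Its stack is a path in the lattice $\mathbb N^2$, whose position after $r$ entries records the numbers of ones and zeros among them. By a \emph{step} we mean a directed lattice edge whose head $(i,j)$ has $i+j\le n$. We add a zeroth step, with head $(0,0)$, which lies on every path. The $r$th step of a path tells us the composition of the first $r$ entries and the value of the last one. This is all that Lemma~\ref{lem:exit} asks about a stack.

Order the steps by letting $\sigma$ precede $\sigma'$ if some path takes $\sigma$ and later $\sigma'$. Every chain in this partial order lies on a path, and a path meets an antichain at most once. Write $P_p(\sigma)$ for the probability that a stack of independent Bernoulli$(p)$ entries takes $\sigma$, and $g_p(\sigma)$ for the value of $g_p$ at its head.

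\begin{lemma}[Chernoff bound on antichains]\label{lem:antichain}
For every antichain $\mathcal A$ and all $0\le t<1$,
\[
\sum_{\sigma\in\mathcal A}P_p(\sigma)\,e^{tg_p(\sigma)}\le\frac{2^t}{1-t}.
\]
\end{lemma}

\begin{proof}
Fix $u>0$. Let $\mathcal A^+$ consist of the steps in $\mathcal A$ whose head $(i,j)$ has $g_p(i,j)\ge u$ and $i/(i+j)>p$. Suppose it is not empty.

No head in $\mathcal A$ is strictly smaller than another in both coordinates, since the two steps would then lie on a common path. Among the heads in $\mathcal A^+$ with the smallest $i$, take the one with the largest $j$, and call it $(i^*,j^*)$. It follows that all heads in $\mathcal A^+$ have $i\ge i^*$ and $j\le j^*$.

Put $p'=i^*/(i^*+j^*)$, so that $p'>p$. For $\sigma\in\mathcal A^+$ with head $(i,j)$, and with the convention $0^0=1$,
\[
\frac{P_{p'}(\sigma)}{P_p(\sigma)}=\Big(\frac{p'}p\Big)^{i}\Big(\frac{1-p'}{1-p}\Big)^{j}\ge e^{g_p(i^*,j^*)}\ge e^u .
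\]
Since $\mathcal A$ is an antichain, $\sum_{\sigma\in\mathcal A}P_{p'}(\sigma)\le1$. Hence $\sum_{\sigma\in\mathcal A^+}P_p(\sigma)\le e^{-u}$.

The case $i/(i+j)<p$ is symmetric, and also $\sum_{\sigma\in\mathcal A}P_p(\sigma)\le1$. The sum in the lemma is therefore at most
\[
1+\int_0^\infty te^{tu}\min(1,2e^{-u})\,du=\frac{2^t}{1-t}.\qedhere
\]
\end{proof}

\begin{lemma}[A dominating stack]\label{lem:stack}
For each $0\le t<1$ there is a distribution $Q$ on stacks such that, for every step $\sigma$, the probability $Q(\sigma)$ of taking $\sigma$ satisfies
\[
P_p(\sigma)\,e^{tg_p(\sigma)}\le\frac{2^t}{1-t}\,Q(\sigma).
\]
\end{lemma}

\begin{proof}
Dilworth's theorem \cite{dilworth} states that a finite partially ordered set with no antichain of more than $K$ elements can be covered by $K$ chains.

Put $w(\sigma)=2^{-t}(1-t)P_p(\sigma)e^{tg_p(\sigma)}$, and replace each step $\sigma$ by $\lfloor Kw(\sigma)\rfloor$ mutually incomparable copies. By Lemma~\ref{lem:antichain}, antichains now have at most $K$ elements. So there are $K$ lattice paths of length $n$ such that each $\sigma$ lies on at least $\lfloor Kw(\sigma)\rfloor$ of them. Take the uniform distribution on these paths, and let $K\to\infty$ along a convergent subsequence. The limit has $Q(\sigma)\ge w(\sigma)$. Extend the paths to infinite stacks in any way.
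\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

By Lemma~\ref{lem:exit}, for each $N\in\mathcal N$ there is a set $\Sigma(N)$ of tuples $(\sigma_s)$, with one step for each binary vertex, that has the following property. The walk passes through $N$ exactly when, for some tuple in $\Sigma(N)$, each stack $s$ takes the step $\sigma_s$. The head of $\sigma_s$ is the pair of counts that $N$ prescribes at $s$, so different tuples give disjoint events. The set $\Sigma(N)$ does not depend on how the stacks are distributed.

Let $Q_s$ be given by Lemma~\ref{lem:stack} for $p=p_s$. Let $\mathbb Q$ be the law under which the stacks are independent with distributions $Q_s$. Using \eqref{eq:split},
\begin{align*}
\E_\theta e^{tG_n(\theta)}
&=\sum_{N\in\mathcal N}\ \sum_{(\sigma_s)\in\Sigma(N)}\ \prod_sP_{p_s}(\sigma_s)\,e^{tg_{p_s}(\sigma_s)}\\
&\le\Big(\frac{2^t}{1-t}\Big)^d\sum_{N\in\mathcal N}\ \sum_{(\sigma_s)\in\Sigma(N)}\ \prod_sQ_s(\sigma_s)\\
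&=\Big(\frac{2^t}{1-t}\Big)^d\sum_{N\in\mathcal N}\mathbb Q(\text{the walk passes through }N).
\end{align*}
The last sum equals $1$, which proves \eqref{eq:main}. Jensen's inequality and $t\downarrow0$ give the bound on the mean. Finally, $-\log(1-t)\le t+t^2/(2(1-t))$, so for $u\ge0$,
\begin{equation}\label{eq:opt}
\begin{split}
\inf_{0<t<1}\frac1t\Big(d\log\frac{2^t}{1-t}+u\Big)
&\le(1+\log2)d+\inf_{0<t<1}\Big(\frac{dt}{2(1-t)}+\frac ut\Big)\\
&=(1+\log2)d+\sqrt{2du}+u .
\end{split}
\end{equation}
Markov's inequality now gives \eqref{eq:tail}.\qed

\subsection{Sharpness}\label{sec:sharp}

\paragraph{The mean.}
Arrange $d$ vertices in a line, followed by an absorbing vertex. Join each to the next by two edges of probability $\frac12$. Then $G_n=d\log2$ for all $n\ge d$. The bound on the mean is thus tight within a factor $2.5$, and the asymptotic value $d/2$ is not a valid bound.

\paragraph{The exponent.}
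Instead, give each of the $d$ vertices a loop and a forward edge of probability $\varepsilon$. As $n\to\infty$ and then $\varepsilon\to0$, $G_n$ converges in distribution to $\sum_{s=1}^d(W_s-1-\log W_s)$, where the $W_s$ are independent standard exponentials. Each term has moment generating function
\[
e^{-t}\,\Gamma(1-t)\,(1-t)^{-(1-t)}\ge\frac1{4(1-t)}.
\]
By Fatou's lemma, the power of $1/(1-t)$ in \eqref{eq:main} cannot be lowered. The $\chi^2$ limit would have suggested the power $d/2$.

\paragraph{Tied parameters.}
Toss a fair coin, and let $\tau$ be the first time at which $g_{1/2}$ of the counts exceeds a given level $u$. By the law of the iterated logarithm, $\tau$ is almost surely finite. Consider the model with one Bernoulli parameter up to time $\tau$ and another afterwards. Its log-likelihood ratio exceeds $u$ with probability tending to one. For each $n$ this model can be realized by finitely many states that share two parameters. No bound in terms of the dimension alone can therefore cover arbitrary sharing of parameters between states.

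\section{Efficient Computation}\label{sec:computation}

The number of closed context trees grows exponentially with their size. Nevertheless they can be searched exactly.

\begin{proposition}
For the list of Example~\ref{ex:trees}, the criteria $\dA$, $\dB$ and $\dAB$ can be computed from two minimum cuts in a network with $O(n^2)$ vertices. This takes a number of arithmetic operations that is polynomial in $n$ and $m$.
\end{proposition}

\begin{proof}
For a word $w$, consider the symbols $x_i$, $1\le i\le n$, whose past ends in $w$. Let $h(w)$ be their minimal code length under a single distribution on the alphabet, and put $\gamma_w=h(w)-\sum_ah(aw)$. By telescoping,
\[
\ell_S=\ell_\emptyset-\sum_{w\in S}\gamma_w .
\]
We have $\gamma_w=0$ outside the closed set $F$ of substrings of $0^nx^n$ of length at most $n$. Replacing $S$ by $S\cap F$ therefore does not change $\ell_S$. For a penalty $a$ per parameter, it remains to maximize $\sum_{w\in S}c_w$ over closed $S\subseteq F$, where $c_w=\gamma_w-a(m-1)^2$.

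This is a maximum closure problem \cite{picard}. Join a source to each $w$ with capacity $\max(c_w,0)$, and each $w$ to a sink with capacity $\max(-c_w,0)$. Add arcs of infinite capacity from $w$ to its substrings of length $|w|-1$. The finite cuts correspond to closed sets $S$, and have capacity $\sum_{w\in F}\max(c_w,0)-\sum_{w\in S}c_w$. Solve the problem for $a=A$ and for $a=A+\log n$.
\end{proof}

\section{Relevance and Earlier Work}\label{sec:earlier}

\subsection{A Conflict with Known Lower Bounds?}

Han, Jana and Wu \cite{hjw} show that the minimax Kullback-Leibler risk of predicting the next state of a stationary chain on $K$ states has order $(K^2/n)\log(n/K^2)$, for $3\le K\le c\sqrt n$. Their hard chains enter unexplored states at a random time, possibly just before the prediction is due. This harms the next prediction, but it affects few of the terms in $H_n$. Their result thus does not conflict with Theorem~\ref{thm:selection}. It does show that our loss cannot be replaced by the next-step Kullback-Leibler loss. It also shows that the terms of \eqref{eq:cumulative} cannot all be attained separately, although their sum can.

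Yang \cite{yang} shows, for regression, that a consistent criterion cannot attain the parametric minimax rate. Accordingly, our consistent criterion has the extra term $L_n/n$. The same order appears in the criterion of Hannan and Quinn \cite{hq}, and in Van der Pas and Gr\"unwald's analysis of switching between two exponential families with independent data \cite{pg}.

\subsection{Likelihood Ratio Inequalities}

For independent multinomial data, which is the case of a single vertex, Agrawal \cite{agrawal} proved that $\E e^{tG}\le(1-t)^{-d}$; see also \cite{gr}. Theorem~\ref{thm:main} extends this to all finite chains, at the cost of the factor $2^{td}$. A reduction to binary choices is also used in \cite{agrawal}.

For Markov chains, the bounds we know of that need no mixing depend on $n$. The method of types gives order $\log n$ per parameter. Self-normalized martingale bounds give order $\log\log n$ \cite{gl,kk}. Van Handel \cite{vanhandel} obtains a law of the iterated logarithm uniformly over growing orders, on an event on which the counts are typical.

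The stack representation is standard \cite{billingsley,wilson}. The last-exit argument underlies the enumeration of Euler tours \cite{best} and is closely related to Whittle's formula for transition counts \cite{whittle}. To our knowledge, its combination with Dilworth's theorem to obtain a deviation inequality is new.

\subsection{Earlier Approaches to Selection and Prediction}

Oracle inequalities with a constant penalty per parameter are classical for independent data \cite{bbm}. For transition densities, Akakpo and Lacour \cite{al} obtain them under mixing conditions. The result closest to Theorem~\ref{thm:selection} is due to Sart \cite{sart}. He uses an in-sample Hellinger loss and needs no mixing. He allows more general partitions than we do, and measures the approximation error in Hellinger distance, but pays a factor $\log n$ per parameter.

Consistency of BIC is proved in \cite{cs} for Markov orders and in \cite{ct} for context trees. Choosing between an AIC-type and a BIC-type model by a second comparison is an established idea; see \cite{ing} for autoregression.

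The usual guarantees for context tree weighting \cite{ctw} and context tree switching \cite{cts} have a logarithmic cost per parameter. Unlike our mixture $q$, these methods are efficient and cover all context trees. The benchmark in Theorem~\ref{thm:cumulative} is inspired by \cite{egr}. Our prior describes each parameter by its standardized distance from a simpler fit, as in the local codes of Foster and Stine \cite{fs}. Gao and Zhou \cite{gz} remove logarithmic factors for Sobolev classes by a suitable choice of prior. The additional ingredient here is a short description of the random counts $N_s$.

\section{Conclusion and Future Work}

A finite Markov chain overfits by at most a constant per free parameter in expectation, whatever its dynamics. On admissible lists this gives selection at the AIC rate in the in-sample loss. When the true model is identifiable, consistency can be added for a single term of order $(\log\log n)/n$. Three questions remain open.
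\begin{enumerate}
\item Can the factor $2^t$ in \eqref{eq:main} be removed, and does Theorem~\ref{thm:selection} hold for AIC itself on nested lists? Any improvement of Lemma~\ref{lem:antichain}, which concerns a single coin, carries over to all chains.
\item Which patterns of shared parameters still admit a bound of order $d$? Context trees that are not closed are the first case to consider.
\item Can \eqref{eq:individual} be achieved by an efficient sequential algorithm?
\end{enumerate}

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:selection}}\label{app:selection}

Fix $a\in(A_\beta,A)$. By \eqref{eq:opt} with $d=1$ and $u=\beta$, there are $t\in(0,1)$ and $\eta>0$ with
\[
\log\frac{2^t}{1-t}-ta\le-\beta-\eta .
\]
Fix $k$ and $p\in\M_k$ such that $D=\E_{P^*}\log(p^*(X^n)/p(X^n))$ is finite. If there is no such pair, there is nothing to prove. Put
\[
G_l=-\log p(X^n)-\ell_{k\vee l},\qquad Z=\sup_l\big\{G_l-a(d_k+d_l)\big\}.
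\]
Since $p\in\M_{k\vee l}$, Theorem~\ref{thm:main}, identity \eqref{eq:lr} and admissibility give
\[
\E_p\,e^{tZ}\le\sum_le^{-(\beta+\eta)(d_k+d_l)}\le\sum_{d\ge1}e^{-\eta d}\le\frac1\eta .
\]
The variable $Z$ is bounded below. The change of measure inequality $\E_{P^*}[tZ]\le D+\log\E_pe^{tZ}$ therefore gives
\begin{equation}\label{eq:EZ}
\E_{P^*}Z\le\big(D+\log(1/\eta)\big)/t .
\end{equation}
In particular $Z$ is almost surely finite. Because $\ell_l\ge\ell_{k\vee l}$, we have $\score_l\ge-\log p(X^n)-Z-ad_k+(A-a)d_l$. There are finitely many models of each dimension, so the minima defining $\dA$ and $\dB$ exist.

Now let $l$ be the selected index. It satisfies $\score_l\le\score_k+b$, where $b=0$ for $\dA$ and $b=AL_n$ for $\dAB$. Put $K=\ell_l-\ell_{k\vee l}\ge0$. As $\ell_k\le-\log p(X^n)$,
\[
K+Ad_l\le G_l+Ad_k+b\le Z+ad_l+2Ad_k+b .
\]
With $Y=Z+2Ad_k+b$, this yields
\[
K\le Y,\qquad d_l\le\frac Y{A-a},\qquad G_l\le Y+ad_l\le\frac{AY}{A-a}.
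\]
Both $\hat p_l$ and $p$ belong to $\M_{k\vee l}$. By \eqref{eq:lr} and \eqref{eq:hell}, $H_n(\hat p_{k\vee l},\hat p_l)\le K$ and $H_n(\hat p_{k\vee l},p)\le G_l$. The triangle inequality gives
\[
H_n(p^*,\hat p_l)\le3\big(H_n(p^*,p)+G_l+K\big).
\]
By the chain rule for divergence, $\E_{P^*}H_n(p^*,p)\le D$. Using \eqref{eq:EZ} and $d_k\ge1$, we get
\[
\E_{P^*}\big[H_n(p^*,\hat p_l)+d_l\big]\le C(D+d_k+b).
\]
Take the infimum over $p$ and $k$.\qed

\subsection{A Local Code}

The remaining proofs use the following lemma. To describe $\hat\theta$ at state $s$ with the right precision, one needs to know $N_s$ up to a constant factor. Sending these magnitudes separately would cost $\log\log n$ for each state. Conservation of flow makes them much cheaper to send together.

\begin{lemma}[Local code]\label{lem:code}
There is a universal constant $C$ with the following property. For every finite-state model of dimension $d$ and every parameter $\theta$, there is a mass function $\pi(\cdot\mid\theta)$ on the parameters, of total mass at most one, such that for all $n$ and all $x^n$ with $p_\theta(x^n)>0$, some $\theta'$ satisfies
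\[
-\log p_{\theta'}(x^n)\le\ell(x^n)+8d,\qquad
-\log\pi(\theta'\mid\theta)\le Cd\log\Big(2+\frac{G_n(\theta)}d\Big)+CL_n .
\]
\end{lemma}

\begin{proof}
We give a prefix code for $\theta'$ that can be decoded from the model and $\theta$, without knowing $n$. Kraft's inequality then provides $\pi$. An integer $z$ is always sent in $O(\log(2+|z|))$ bits.

Put $\nu_e=N_{s(e)}\theta_e$ and $g_e=N_e\log(N_e/\nu_e)-N_e+\nu_e$, so that $g_e\ge0$ and $\sum_eg_e=G_n(\theta)$. Call an edge or a state \emph{used} if its count is positive. For a used edge, write $y=\log(\nu_e/N_e)$. Then $g_e=N_e(e^y-1-y)$. Since $e^y-1-y$ is at least $|y|-1$ and at least $(e^{y/2}-1)^2$, we have
\begin{equation}\label{eq:ge}
|\log(\hat\theta_e/\theta_e)|\le1+g_e,\qquad|\sqrt{N_e}-\sqrt{\nu_e}|\le\sqrt{g_e}.
\end{equation}
For used edges and states put $\kappa_e=\lfloor\log_2N_e\rfloor$ and $\kappa_s=\lfloor\log_2N_s\rfloor$.

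\emph{Step 1: ratios.} Send the final state and the set of used edges, in $O(d)$ bits. For each used edge, send $\kappa_{s(e)}-\kappa_e$ as an offset from $\lfloor-\log_2\theta_e\rfloor$. By \eqref{eq:ge} this takes $O(\log(2+g_e))$ bits.

\emph{Step 2: magnitudes.} We maintain a partition of the used states into clusters, starting from singletons. Within a cluster, the decoder knows all differences between the values of $\kappa$ at its states and at the used edges with tail in it. The merging below is in the spirit of the cycle hierarchies of \cite{fw}.

Suppose there are $c\ge3$ clusters. At least $c-2$ of them contain neither the initial nor the final state. Among these, let $V$ be one whose boundary is crossed by the smallest number $\rho$ of used edges, with ties broken by a fixed rule. The decoder can find $V$. There are at most $2d$ edges, each crossing at most two boundaries, so $\rho\le4d/(c-2)$.

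The walk enters $V$ as often as it leaves it, and does so at least once. Let $e$ and $f$ be the most used edges into and out of $V$. Their counts differ by a factor of at most $\rho$, so $|\kappa_e-\kappa_f|\le1+\log_2\rho$. Send $e$, $f$ and $\kappa_e-\kappa_f$, in $O(\log(2+\rho))$ bits. Then merge $V$ with the cluster that contains $s(e)$.

There are at most $d$ states, so all mergers together cost
\[
O\Big(\sum_{r=1}^d\log(2+4d/r)\Big)=O(d)
\]
bits. When at most two clusters remain, send one value $\kappa_s$ from each, in $O(L_n)$ bits. The decoder now knows every $\kappa_s$.

\emph{Step 3: parameters.} For each edge $e$ out of a used state $s$, put $u_e=(2^{\kappa_s}\hat\theta_e)^{1/2}$ and $z_e=\lceil u_e\rceil$. If $e$ is unused, then $z_e=0$. Otherwise send $z_e$ as an offset from $\lfloor(2^{\kappa_s}\theta_e)^{1/2}\rfloor$. By \eqref{eq:ge} the offset has size at most $2+\sqrt{g_e}$.

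Let $\theta'_e$ be proportional to $z_e^2$ at each used state, and let $\theta'=\theta$ at the other states. Apply \eqref{eq:envelope} with counting measure and $U=2^{\kappa_s}>N_s/2$. It shows that state $s$ contributes at most four times its number of edges to $G_n(\theta')$. Hence $G_n(\theta')\le8d$.

The total length is $O\big(d+L_n+\sum_e\log(2+g_e)\big)$. Concavity of the logarithm gives the claim.
\end{proof}

\begin{corollary}\label{cor:uniform}
There is a universal constant $C_0$ such that, for every finite-state model, every $\theta$ and every $u>0$, with $P_\theta$-probability at least $1-e^{-u}$,
\[
G_n(\theta)\le C_0(d+L_n+u)\qquad\text{for all }n.
\]
\end{corollary}

\begin{proof}
The process $\sum_{\theta'}\pi(\theta'\mid\theta)p_{\theta'}(X^n)/p_\theta(X^n)$ is a nonnegative supermartingale that starts at a value of at most one. With probability at least $1-e^{-u}$ it never exceeds $e^u$. On that event, Lemma~\ref{lem:code} gives for all $n$
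\[
G_n\le u+8d+Cd\log(2+G_n/d)+CL_n .
\]
The third term on the right is at most $G_n/2+C'd$, for a universal constant $C'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consistency}}

Take $A^*_\beta=\max\{C_0(\beta+2),A_\beta+1\}$. For each $l$, apply Corollary~\ref{cor:uniform} to $p^*\in\M_{k^*\vee l}$, with $u$ replaced by $u+(\beta+1)d_l$. The failure probabilities sum to at most $e^{-u}$. So almost surely there is a finite $U$ such that, for all $l$ and $n$,
\begin{equation}\label{eq:over}
\ell_{k^*}-\ell_l\le\ell_{k^*}-\ell_{k^*\vee l}\le-\log p^*(X^n)-\ell_{k^*\vee l}\le Ad_l+C_0L_n+U .
\end{equation}
Hence $\score_{k^*}-\inf_l\score_l\le C_0L_n+U+Ad_{k^*}$. For large $n$ this is smaller than both $AL_n$ and $\log n$. It follows that $\dB$ eventually selects no model of dimension above $d_{k^*}$. It also follows that, for large $n$, $\dB=k^*$ implies $\dAB=k^*$.

It remains to exclude the finitely many $l\ne k^*$ with $d_l\le d_{k^*}$. Fix one, and put $j=k^*\vee l$. Under $P^*$ the state of $\M_j$ is a finite Markov chain, which almost surely enters a recurrent class $R$. For $s\in R$, the frequency $N_s/n$ then has a positive limit, and the empirical transition probabilities at $s$ converge to the true ones.

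Suppose that $\ell_l-\ell_j=o(n)$ along a subsequence. Pass to a further subsequence along which the parameters of $\hat p_l$ converge, with limit $p\in\M_l$. Since $\hat p_l\in\M_j$, its predictions depend only on the state of $\M_j$. By \eqref{eq:hell}, its prediction at any $s\in R$ is within squared Hellinger distance $(\ell_l-\ell_j)/N_s\to0$ of the empirical one. Therefore $p(\cdot\mid X^i)=p^*(\cdot\mid X^i)$ for every $i$ after the chain has entered $R$. So $\M_l$ is eventually correct, an event of probability zero by assumption.

Thus $\liminf_n(\ell_l-\ell_j)/n>0$ almost surely, while $\ell_{k^*}-\ell_j=O(L_n)$ by \eqref{eq:over}. The penalties of $l$ and $k^*$ are $O(\log n)$, so $\dB\ne l$ for all large $n$.\qed

\subsection{Proof of Theorem~\ref{thm:cumulative}}

\paragraph{The prior.}
Give each finite nested sequence $\M_{k_1}\subseteq\cdots\subseteq\M_{k_r}$ the weight $2^{-r}\prod_je^{-(\beta+1)d_{k_j}}$. By admissibility these weights sum to at most one. Start from the parameter of $\M_{k_1}$ that is uniform on the edges of each state. For $j=1,\ldots,r$, represent the current strategy by a parameter $\theta$ of $\M_{k_j}$, according to a fixed rule, and replace it by a draw from $\pi(\cdot\mid\theta)$. The final strategy has a discrete distribution of total mass at most one. Normalizing it only increases the mixture $q$.

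\paragraph{A nested sequence for $x^n$.}
Fix $x^n$ and a large integer $j_{\max}$. Let $j$ range over the integers with $\min_kd_k\le2^j\le2^{j_{\max}}$. Let $l_j$ minimize $\ell_k$ subject to $d_k\le2^j$. Put $k_j=l_j$ for the smallest $j$, and $k_j=k_{j-1}\vee l_j$ thereafter.

These models are nested, and $d_{k_j}\le2^{j+1}$. The numbers $\lambda_j=\ell_{k_j}$ are nonincreasing, and $\lambda_j\le\ell_k$ whenever $d_k\le2^j$. For a constant $C_*$ to be chosen below, put
\[
\varphi_i(j)=\frac{\lambda_j}n+\frac{C_*2^j}i .
\]
It suffices to prove that $-\log q(x^n)\le\sum_i\min_j\varphi_i(j)$. Indeed, taking $j=\lceil\log_2d_k\rceil$ and letting $j_{\max}\to\infty$ then gives \eqref{eq:individual} with $C=2C_*$.

Let $j(i)$ be the smallest minimizer of $\varphi_i$. It is nondecreasing in $i$. Put $J=j(n)$, and let $j'(i)$ equal $j(i)$ for $i\le n/2$ and $J$ otherwise. Write
\[
I=j'(1),\qquad \tau_j=\#\{i\le n:j'(i)<j\},\qquad V=\sum_{i=1}^n\frac{2^{j'(i)}}i .
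\]
Then $\tau_I=0$, and $1\le\tau_j\le n/2$ for $I<j\le J$. Also $V\ge\max\{2^{J-1},\log(n+1)\}$. The constants $C_1,C_2,C_3$ below depend only on $\beta$, and not on $C_*$.

\paragraph{Its code length.}
Apply Lemma~\ref{lem:code} successively along $k_I,\ldots,k_J$. At the first model we start from the uniform parameter, so $G_n\le n\log(d_{k_I}+1)\le n2^{I+1}$. At level $j>I$ we have $G_n\le\gamma_j+8\cdot2^j$, where $\gamma_j=\lambda_{j-1}-\lambda_j$. Including the weight of the sequence, we obtain for some $C_1\ge1$
\begin{equation}\label{eq:chain}
-\log q(x^n)\le\lambda_J+C_12^I\log(2+n)+C_1\sum_{j=I+1}^J2^j\log\Big(2+\frac{\gamma_j}{2^j}\Big)+C_1(J+1)L_n .
\end{equation}
The second term is $O(V)$, because $V\ge2^I\log(n+1)$. So is the last, because $(J+1)L_n\le(J+1)^2+L_n^2$.

For the sum, use $C_1\log z\le\varepsilon z+C_1\log(C_1/\varepsilon)$ with $\varepsilon=\tau_j/n$. For $1\le\tau\le n/2$ we have
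\[
\sum_{i=\tau+1}^n\frac1i\ge\log\frac{n+1}{\tau+1}\ge\frac12\log\frac n\tau\ge\frac12\log2 .
\]
Consequently
\[
C_12^j\log\Big(2+\frac{\gamma_j}{2^j}\Big)\le\frac{\tau_j}n\gamma_j+C_22^j\sum_{i=\tau_j+1}^n\frac1i .
\]
Now $i>\tau_j$ holds exactly when $j\le j'(i)$. Therefore
\[
\lambda_J+\sum_{j=I+1}^J\frac{\tau_j}n\gamma_j=\sum_{i=1}^n\frac{\lambda_{j'(i)}}n,
\qquad
\sum_{j=I+1}^J2^j\sum_{i=\tau_j+1}^n\frac1i\le2V .
\]
Substituting in \eqref{eq:chain} gives
\[
-\log q(x^n)\le\sum_{i=1}^n\Big(\frac{\lambda_{j'(i)}}n+\frac{C_32^{j'(i)}}i\Big).
\]
Choose $C_*=2C_3$. For $i\le n/2$, the $i$th term is at most $\varphi_i(j(i))$. For $i>n/2$, it is at most $\varphi_n(J)\le\varphi_n(j(i))\le\varphi_i(j(i))$. This proves \eqref{eq:individual}.

Finally, $\E_{P^*}[\ell_k(X^n)+\log p^*(X^n)]\le nB_n(k)$ for every $k$. Taking expectations in \eqref{eq:individual} therefore gives \eqref{eq:cumulative}.\qed

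\begin{thebibliography}{99}\small

\bibitem{best} T. van Aardenne-Ehrenfest and N. G. de Bruijn. Circuits and trees in oriented linear graphs. \emph{Simon Stevin} 28, 1951.

\bibitem{agrawal} R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. \emph{IEEE Trans. Inform. Theory} 66, 2020.

\bibitem{akaike} H. Akaike. A new look at the statistical model identification. \emph{IEEE Trans. Automat. Control} 19, 1974.

\bibitem{al} N. Akakpo and C. Lacour. Inhomogeneous and anisotropic conditional density estimation from dependent data. \emph{Electron. J. Statist.} 5, 2011.

\bibitem{ag} T. W. Anderson and L. A. Goodman. Statistical inference about Markov chains. \emph{Ann. Math. Statist.} 28, 1957.

\bibitem{bbm} A. Barron, L. Birg\'e and P. Massart. Risk bounds for model selection via penalization. \emph{Probab. Theory Related Fields} 113, 1999.

\bibitem{billingsley} P. Billingsley. Statistical methods in Markov chains. \emph{Ann. Math. Statist.} 32, 1961.

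\bibitem{cs} I. Csisz\'ar and P. C. Shields. The consistency of the BIC Markov order estimator. \emph{Ann. Statist.} 28, 2000.

\bibitem{ct} I. Csisz\'ar and Zs. Talata. Context tree estimation for not necessarily finite memory processes, via BIC and MDL. \emph{IEEE Trans. Inform. Theory} 52, 2006.

\bibitem{dilworth} R. P. Dilworth. A decomposition theorem for partially ordered sets. \emph{Ann. of Math.} 51, 1950.

\bibitem{egr} T. van Erven, P. Gr\"unwald and S. de Rooij. Catching up faster by switching sooner: a prequential solution to the AIC-BIC dilemma. arXiv:0807.1005, 2008.

\bibitem{fs} D. P. Foster and R. A. Stine. Local asymptotic coding and the minimum description length. \emph{IEEE Trans. Inform. Theory} 45, 1999.

\bibitem{fw} M. I. Freidlin and A. D. Wentzell. \emph{Random Perturbations of Dynamical Systems}. Springer, 1984.

\bibitem{gz} C. Gao and H. H. Zhou. Rate exact Bayesian adaptation with modified block priors. \emph{Ann. Statist.} 44, 2016.

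\bibitem{gl} A. Garivier and F. Leonardi. Context tree selection: a unifying view. \emph{Stochastic Process. Appl.} 121, 2011.

\bibitem{gr} F. R. Guo and T. S. Richardson. Chernoff-type concentration of empirical probabilities in relative entropy. \emph{IEEE Trans. Inform. Theory} 67, 2021.

\bibitem{hjw} Y. Han, S. Jana and Y. Wu. Optimal prediction of Markov chains with and without spectral gap. arXiv:2106.13947, 2021.

\bibitem{vanhandel} R. van Handel. On the minimal penalty for Markov order estimation. \emph{Probab. Theory Related Fields} 150, 2011.

\bibitem{hq} E. J. Hannan and B. G. Quinn. The determination of the order of an autoregression. \emph{J. Roy. Statist. Soc. B} 41, 1979.

\bibitem{ing} C.-K. Ing. Accumulated prediction errors, information criteria and optimal forecasting for autoregressive time series. \emph{Ann. Statist.} 35, 2007.

\bibitem{kk} E. Kaufmann and W. M. Koolen. Mixture martingales revisited with applications to sequential tests and confidence intervals. \emph{J. Mach. Learn. Res.} 22, 2021.

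\bibitem{pg} S. van der Pas and P. Gr\"unwald. Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. \emph{Statist. Sinica} 28, 2018.

\bibitem{picard} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. \emph{Management Sci.} 22, 1976.

\bibitem{rst} D. Ron, Y. Singer and N. Tishby. The power of amnesia: learning probabilistic automata with variable memory length. \emph{Machine Learning} 25, 1996.

\bibitem{sart} M. Sart. Estimation of the transition density of a Markov chain. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50, 2014.

\bibitem{schwarz} G. Schwarz. Estimating the dimension of a model. \emph{Ann. Statist.} 6, 1978.

\bibitem{cts} J. Veness, K. S. Ng, M. Hutter and M. Bowling. Context tree switching. \emph{Proc. Data Compression Conference}, 2012.

\bibitem{whittle} P. Whittle. Some distribution and moment formulae for the Markov chain. \emph{J. Roy. Statist. Soc. B} 17, 1955.

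\bibitem{ctw} F. M. J. Willems, Y. M. Shtarkov and T. J. Tjalkens. The context-tree weighting method: basic properties. \emph{IEEE Trans. Inform. Theory} 41, 1995.

\bibitem{wilson} D. B. Wilson. Generating random spanning trees more quickly than the cover time. \emph{Proc. 28th ACM Symposium on Theory of Computing}, 1996.

\bibitem{yang} Y. Yang. Can the strengths of AIC and BIC be shared? \emph{Biometrika} 92, 2005.

\end{thebibliography}
\end{document}
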